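\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\II}{\mathbb I}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\NN}{\mathbb N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}

\title{Deep ReLU neural networks for elliptic equations\\ with data of mixed smoothness on general domains}
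\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the size of deep ReLU neural networks that approximate, in the energy norm, the solution of the Dirichlet problem for $-\dv(A\nabla u)=f$ when $A$ and $f$ have H\"older--Zygmund mixed smoothness $\alpha>0$. The domain may be any bounded smooth domain or Lipschitz polytope in $\RR^d$. Nothing is assumed about the solution, which does not inherit the mixed smoothness of the data. For every $\eta>0$, accuracy $\eps$ is achieved with size $O(\eps^{-1/\alpha-\eta})$ and with depth independent of $\eps$. The exponent $1/\alpha$ is optimal for such networks. In contrast, Cartesian sparse grids, adaptive or not, need at least $c\,\eps^{-(d-1)/(\alpha+3/2)}$ terms on every smooth domain. The upper bound follows from a general theorem: any rate at which the data can be approximated by sums of semialgebraic functions passes, with an arbitrarily small loss, to the approximation of the solution by ReLU networks.
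\end{abstract}

\section{Introduction}

Mixed smoothness is the classical source of convergence rates that do not deteriorate with the number $d$ of variables. It underlies sparse grids \cite{BG}, and sparse-grid expansions can be emulated by deep ReLU neural networks. This has led to network approximation rates whose main exponent is free of $d$ \cite{MD,Suz,DN,YL,LZ,YF}.

A principal motivation for this theory is the elliptic problem
\begin{equation}\label{pde}
-\dv(A\nabla u)=f\quad\text{in }\Omega\subset\RR^d,\qquad u|_{\partial\Omega}=0 .
\end{equation}
Here the smoothness of $A$ and $f$ is known, while that of $u$ has to be proved. D\~ung and Nguyen \cite{DN} showed that a function of H\"older--Zygmund mixed smoothness $\alpha\in(1,2]$ vanishing on the boundary of the unit cube can be approximated with accuracy $\eps$ in the energy norm by a network of size $CB^{-d}\eps^{-1/(\alpha-1)}\log\eps^{-1}$, with an explicit $B$. In \cite[Remark 4.5]{DN} they apply this to \eqref{pde} on the cube, on the premise that data of mixed smoothness $2$ give a solution of mixed smoothness $3/2$. This premise fails. For $A=I$, $f=1$ and $d\ge3$, the mixed smoothness of $u$ is at most $2/d$ (Remark \ref{rem:cube}). On domains that are not products there is a further obstruction, which local refinement does not remove: rough data create oscillating layers along the whole boundary.

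Several earlier results start from assumptions on the data. Dahlke and DeVore \cite{DD} proved Besov regularity on Lipschitz domains. The resulting rates decrease with $d$, as do the finite element rates used for data of finite smoothness in \cite{MS}. Following Nitsche \cite{Nit}, Dauge and Stevenson \cite{DS} obtained dimension-independent rates for Poisson's equation on the cube with a smooth right-hand side. The closest predecessor of our main theorem is due to Dahmen, DeVore, Grasedyck and S\"uli \cite{DDGS}. They showed that tensor sparsity passes from $f$ to $u$ when $\Omega$ is a product and the operator is a sum of operators acting on the factors. For networks, exponential rates are known for analytic data on polytopes in dimensions two and three \cite{MOPS}. Bounds of Monte Carlo type, polynomial in $d$ and $\eps^{-1}$, are known for Poisson's equation \cite{GH}. Barron regularity passes from data to solutions in the whole space under suitable hypotheses \cite{CLL,CHYZ}, but it can fail in the presence of a boundary \cite{Woj}.

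Our aim is to find the rate at which networks approximate $u$ when $A$ and $f$ have mixed smoothness $\alpha$ and $\Omega$ has no product structure. We allow all smooth domains and all Lipschitz polytopes. There are no smallness, symmetry or compatibility conditions on the data. The results are as follows.

\begin{itemize}
\item For all $\alpha,\eta>0$, there is a network $\Phi$ that satisfies the boundary condition exactly, approximates $u$ with accuracy $\eps$ in the energy norm, and has size and depth
\[
W(\Phi)\le C\eps^{-1/\alpha-\eta},\qquad L(\Phi)\le C .
\]
Its weights have $O(\log\eps^{-1})$ bits (Corollary \ref{cor:mixed}).
\item On every domain, $LW\log W\ge c\,\eps^{-1/\alpha}$ is necessary (Theorem \ref{thm:lower}). So the exponent $1/\alpha$ is optimal for bounded or polylogarithmic depth.
\item On every smooth domain, and on the simplex, sums of tensor product splines of fixed degree need at least $c\,\eps^{-(d-1)/(\alpha+3/2)}$ terms. This holds even if $A=I$, the terms are chosen adaptively, and the boundary condition is ignored (Theorem \ref{thm:grids}).
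\end{itemize}
The upper bound is a case of Theorem \ref{thm:main}. If H\"older continuous data can be approximated with error $O(n^{-s})$ by sums of $n$ semialgebraic functions of bounded complexity, then size $O(\eps^{-1/s-\eta})$ suffices for $u$. This also covers Barron coefficients on bounded domains. It is the exponent that is free of $d$. The constants depend on $d$, $\Omega$ and $\eta$, and unlike \cite{DN,DDGS} we do not estimate this dependence.

The proofs in \cite{MD,Suz,DN} emulate a sparse-grid approximant, and by the third result this cannot work here. Instead we write the coefficient as a function smooth at scale $1/M$ plus a small remainder, where $M$ is a small power of $\eps^{-1}$. A Neumann series of bounded length then suffices. A similar splitting appears in Newman's proof of Wiener's lemma \cite{New}. After expanding the data, we are left with about $\eps^{-1/s}$ iterated integrals of Green kernels against semialgebraic functions. Two facts make each of them cheap. First, the Green kernel has a description by polylogarithmically many smooth pieces (Theorem \ref{thm:green}). We prove this by deforming the domain into itself, in the spirit of the parameter trick \cite{Ang} and the domain mapping method \cite{HPS}. Second, the cost of an iterated integral contains the factor $M^{d+1}$ only once, however many integrations occur (Theorem \ref{thm:int}). A factor $M^d$ for each integration would bring $d$ back into the exponent. This step uses a one-variable device from the reparametrization theory of Yomdin and Gromov \cite{Yom,Gromov}.

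Section \ref{sec:nn} shows how networks evaluate semialgebraic functions. Section \ref{sec:tools} introduces the function classes and proves the two facts just described. Section \ref{sec:main} contains the upper and lower bounds, and Section \ref{sec:end} some concluding remarks. An auxiliary lemma is proved in the Appendix.

\medskip\noindent
{\bf Notation.} Throughout, $d\ge2$, $\II=[0,1]$, $\sigma(t)=\max\{t,0\}$, and $\Omega\subset\II^d$ is a Lipschitz domain. The energy space is $V=H^1_0(\Omega)$, with $\|v\|_V=\|\nabla v\|_{L_2(\Omega)}$. Its elements are extended by zero. We write $\one_E$ for the indicator of $E$, and $[0,\xi]=\prod_i[0,\xi_i]$. The letters $c,C$ denote positive constants. These constants, and all quantities called bounded, depend only on the parameters fixed in the statement at hand.

\section{Deep ReLU neural networks}\label{sec:nn}

\begin{definition}
A network $\Phi$ of depth $L(\Phi)=L$ is a sequence of affine maps $T_1,\dots,T_L$. Its output is $\cN(\Phi,\cdot)=T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1$, with $\sigma$ applied coordinatewise. Its size $W(\Phi)$ is the number of nonzero weights, biases included. An architecture prescribes the dimensions of the layers and the positions of the weights that may be nonzero. Its size is the number of these positions.
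\end{definition}

Since $t=\sigma(t)-\sigma(-t)$, networks of bounded total depth can be composed, run in parallel and made to carry values to later layers at the price of a constant factor in size.

\begin{definition}
A subset of $\RR^m$ is semialgebraic of complexity at most $D$ if membership in it is determined by the signs of at most $D$ real polynomials of degree at most $D$. The complexity of a map is that of its graph.
\end{definition}

We use three standard facts, see \cite{BPR}.
\begin{itemize}
\item[(S1)] A set defined by a first-order formula of bounded length, from sets of bounded complexity and arbitrary real constants, has bounded complexity (Tarski--Seidenberg).
\item[(S2)] A semialgebraic function of one variable is smooth outside a finite set. A finite set of bounded complexity has bounded cardinality.
\item[(S3)] $N$ polynomials of bounded degree on $\RR^d$ have at most $CN^d$ sign patterns.
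\end{itemize}

The nodal basis function of the standard (Kuhn) triangulation with vertices $\ZZ^d$ is
\[
\varphi(y)=\sigma\big(1-\max\{0,y_1,\dots,y_d\}+\min\{0,y_1,\dots,y_d\}\big)\le\sigma(1-|y|_\infty).
\]
The next lemma uses digit extraction (cf.\ \cite{BHLM}), Yarotsky's splitting of the grid into $3^d$ subgrids \cite{Ya18}, and a large radix to keep the depth bounded (cf.\ \cite{PV}).

\begin{lemma}\label{lem:net}
Fix $d,D,m\in\NN$. Let $R\ge2$ and $n,N\le R^m$ be positive integers, and let $g_1,\dots,g_n:[0,N]^d\to[-R^m,R^m]$ have complexity at most $D$. Put
\[
Y(z)=\sum_{j=1}^n\lfloor g_j(z)\rfloor,\qquad Z(z)=\sigma(Y(z)-2n)-\sigma(-Y(z)-2n).
\]
Then $\sum_{z\in\{0,\dots,N\}^d}Z(z)\varphi(x-z)$, $x\in[0,N]^d$, is the output of a network of depth at most $C$ and size at most $CnR^2$. The architecture does not depend on the $g_j$, and the weights are dyadic rationals with at most $C\log R$ bits.
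\end{lemma}

\begin{proof}
All integers below are bounded by $R^C$.

\emph{Products.} For an integer $0\le z<R^{k+1}$, the leading digit in base $R$ is the sum of the bits
\[
\sigma(z-lR^k+1)-\sigma(z-lR^k),\qquad l=1,\dots,R-1.
\]
Subtracting its contribution and repeating, we obtain $z=\sum_l\omega_l\beta_l$ with fixed integers $\omega_l$ and $O(R)$ bits $\beta_l$. This takes size $O(R)$ and bounded depth. For $t\in\II$ we then have
\[
tz=\sum_l\omega_l\,\sigma(t+\beta_l-1).
\]
For an arbitrary real input $z$ the $\beta_l$ still lie in $\II$, so the output is zero when $t=0$. Signed $z$ is handled by $tz=t(z+X)-tX$, with $X$ a large power of two. Taking $t=(z'+X)/(2X)$ gives the product of two integers. Hence integer polynomials of bounded degree can be evaluated exactly at integer points with size $O(R)$.

\emph{Values.} By (S1), the condition $g_j(z)\ge y$ is determined by the signs of boundedly many polynomials $p(z,y)$ of bounded degree. We need it only at integer points of size at most $R^C$. According to the sign of $p$ at each such point, impose $\tilde p\ge1$, $\tilde p=0$ or $\tilde p\le-1$. This linear system for the coefficients of $\tilde p$ is solved by a multiple of $p$. A minimal face of its solution set is given by equalities. Cramer's rule therefore yields a solution with integer coefficients bounded by $R^C$.

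For integers, $\one[\tilde p>0]=\sigma(\tilde p)-\sigma(\tilde p-1)$. So the test $g_j(z)\ge y$ costs size $O(R)$. If we compute all monomials and all conjunctions of signs, its architecture does not depend on $g_j$. Each of the $m+2$ digits of $\lfloor g_j(z)\rfloor+R^m$ is a sum of $R-1$ such tests, given the preceding digits. Thus $Z(z)$ is computed with size $O(nR^2)$ and bounded depth.

\emph{Interpolation.} The number $\dist(t,3R^j\ZZ)$ is a piecewise linear function of $\dist(t,3R^{j+1}\ZZ)$ with $O(R)$ pieces. Hence $\psi(t)=\sigma(1-\dist(t,3\ZZ))$ is computed for $|t|\le N+3$ with size $O(R)$ and bounded depth. For $e\in\{0,1,2\}^d$ put
\[
y_i=\psi(x_i-e_i-1)-\psi(x_i-e_i+1),\qquad t=\min\{\varphi(y),\psi(x_1-e_1),\dots,\psi(x_d-e_d)\}.
\]
If $|x-z|_\infty<1$ for some $z\in e+3\ZZ^d$, then $x-y=z$ and $t=\varphi(x-z)$. Otherwise $t=0$. Feed $x-y$ into the network for $Z$, multiply the result by $t$ as above, and sum over $e$.
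\end{proof}

\section{Semialgebraic approximation and Green operators}\label{sec:tools}

\subsection{Function spaces}

Fix $\alpha>0$ and an integer $r\ge\alpha$. For $e\subset\{1,\dots,d\}$, let $\Delta_h^{r,e}$ be the product of the $r$th differences with steps $h_i$ in the variables $x_i$, $i\in e$. The H\"older--Zygmund space $H^\alpha_\infty$ of mixed smoothness $\alpha$ consists of the $a\in C(\II^d)$ with
\[
\|a\|_{H^\alpha_\infty}=\max_e\ \sup_{h,x}\ \prod_{i\in e}h_i^{-\alpha}\,|\Delta_h^{r,e}a(x)|<\infty .
\]
The supremum is over the $h,x$ for which the difference is defined. The case $r=2$ is the space of \cite{DN}.

Let $\Sigma_n(D,B)$ be the set of sums of $n$ functions $\II^d\to[-B,B]$, each of complexity at most $D$.

\begin{definition}
For $s>0$ and $D\in\NN$, the class $\cA^s(D)$ consists of the functions $a:\II^d\to[-D,D]$ such that $|a(x)-a(y)|\le D|x-y|^{1/D}$ and such that, for every $n\in\NN$, some $a_n\in\Sigma_n(D,Dn^D)$ satisfies $\sup|a-a_n|\le Dn^{-s}$.
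\end{definition}

We shall use the following consequence of Taylor's formula.
\begin{itemize}
\item[(T)] Fix $\vartheta>0$ and a $C^\infty$ map on $\II^d$. For every $\tau\in(0,1]$, the map is uniformly within $\tau$ of a piecewise polynomial of bounded degree on a partition into at most $C\tau^{-\vartheta}$ cubes.
\end{itemize}

\begin{lemma}\label{lem:class}
{\rm(i)} If $s<\alpha$, every bounded subset of $H^\alpha_\infty$ lies in some $\cA^s(D)$.

{\rm(ii)} Let $F:\II^d\to\II^d$ and $\rho_1,\dots,\rho_m:\II^d\to\RR$ be $C^\infty$, and let $s'<s$. For every $D$ there is $D'$ such that $\sum_l\rho_l\cdot(a_l\circ F)\in\cA^{s'}(D')$ whenever $a_1,\dots,a_m\in\cA^s(D)$.
\end{lemma}

\begin{proof}
(i) H\"older continuity follows from Marchaud's inequality in each variable. Let $I_k$ be piecewise Lagrange interpolation of degree $r-1$ on $2^k$ equal intervals. Put $q_0=I_0$ and $q_k=I_k-I_{k-1}$. Whitney's inequality, applied in one variable after another, gives
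\[
\sup|(q_{k_1}\otimes\dots\otimes q_{k_d})a|\le C2^{-\alpha(k_1+\dots+k_d)}.
\]
The sum over $k_1+\dots+k_d\le\ell$ therefore approximates $a$ within $C\ell^d2^{-\alpha\ell}$. It consists of at most $C\ell^d2^\ell$ bounded terms, each a polynomial times the indicator of a box.

(ii) H\"older continuity is clear, and it suffices to treat $m=1$. Apply (T) to $\rho$ and $F$ with $\tau=n^{-sD}$, and truncate the coordinates of the approximant $\tilde F$ to $\II$. Then
\[
\sup|\rho\cdot(a\circ F)-\tilde\rho\cdot(a_n\circ\tilde F)|\le C(\tau^{1/D}+n^{-s})\le Cn^{-s}.
\]
The approximant has at most $Cn^{1+sD\vartheta}$ terms of bounded complexity, each bounded by $Cn^D$. Take $\vartheta$ small.
\end{proof}

\subsection{Atoms and their integrals}

Integration does not preserve semialgebraic functions. We therefore use a larger class, which records smooth variation and singularities separately.

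\begin{definition}
A format is a number $D\in\NN$ together with a sequence $(C_k)_{k\ge0}$. For $M\ge1$, an $M$-atom of this format on $\II^m$ is a function $b\circ c$, where $c:\II^m\to[-D,D]^D$ has complexity at most $D$ and $b\in C^\infty(\RR^D)$ satisfies $\sup|\partial^\beta b|\le C_{|\beta|}M^{|\beta|}$ for all $\beta$.
\end{definition}

Bounded functions of bounded complexity are atoms. A product of boundedly many $M$-atoms, possibly in different groups of variables, is an $M$-atom. Its format depends only on the formats of the factors, and $M$ is unchanged.

\begin{theorem}\label{thm:int}
Fix $d$, $m$, a format and $\vartheta>0$. There are $C,D'$ such that, for every $M\ge1$, every $M$-atom $g$ of this format on $\II^{d+m}$ and every $\tau\in(0,1)$, the function $x\mapsto\int_{\II^m}g(x,y)\dd y$ is uniformly within $\tau$ of an element of $\Sigma_n(D',C)$ with
\[
n\le CM^{d+1}\tau^{-\vartheta}.
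\]
\end{theorem}

\begin{proof}
\emph{Step 1: one integration.} Let $g=b\circ c$, where $y\in\II$ is a single variable and $x$ ranges over a cube of any fixed dimension. We show that $\int_0^1g(x,y)\dd y$ is uniformly within $\tau$ of a sum of at most $C(M/\tau)^\vartheta$ $M$-atoms of a fixed format.

Fix an integer $k>1/\vartheta$. Call $y$ regular for $x$ if, near $y$, each component of $c(x,\cdot)$ is $C^{k+1}$ and its derivatives of orders $k$ and $k+1$ have constant sign in $\{-,0,+\}$. By (S1) and (S2), boundedly many $y$ are not regular. They are contained in a list $0=y_0(x)\le\dots\le y_N(x)=1$, where $N$ and the complexity of the functions $y_i$ are bounded.

Rescale a nonempty interval $(y_i(x),y_{i+1}(x))$ to $(0,1)$, and let $c_*$ be a component of $c(x,\cdot)$ in the new variable $t$. Then
\begin{equation}\label{gromov}
|c_*^{(k)}(t)|\le C\rho^{-k},\qquad\rho=\min\{t,1-t\}.
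\end{equation}
Indeed, $|c_*^{(k)}|$ is monotone, so it is at least $|c_*^{(k)}(t)|$ on one of the intervals $[t-\rho/2,t]$ and $[t,t+\rho/2]$. On that interval the $k$th difference with step $\rho/(2k)$ has modulus at least $(\rho/2k)^k|c_*^{(k)}(t)|$ and at most $2^kD$.

Let $\lambda$ be a power of two comparable to a small constant times $\tau/M$. Discard $(0,\lambda)$ and $(1-\lambda,1)$. Split the rest into the intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and their mirror images, and divide each into $\lceil\lambda^{-1/k}\rceil$ equal parts. There are at most $C(M/\tau)^\vartheta$ parts. By \eqref{gromov}, interpolation at $k$ equally spaced nodes approximates $c$ on each part within $C\lambda$. Altogether the integral changes by at most $CM\lambda\le\tau$.

The integral over one part has become
\[
\ell(x)\int_0^1b\Big(\sum_{j=1}^kL_j(t)\,c^j(x)\Big)\dd t .
\]
Here the $L_j$ are fixed Lagrange polynomials, $\ell(x)\in\II$ is the length of the part, and the $c^j(x)$ are the values of $c$ at the nodes. The map $x\mapsto(\ell,c^1,\dots,c^k)$ is bounded and has bounded complexity. After a smooth cutoff in $\ell$, the displayed expression is a function of $(\ell,c^1,\dots,c^k)$ whose derivatives of order $l$ are at most $C_l'M^l$. It is therefore an $M$-atom.

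\emph{Step 2: no integration.} Let $b\circ c$ be an $M$-atom on $\II^d$, and fix $k>d/\vartheta$. Partition $\RR^D$ into half-open cubes of side $\delta=\tau^{1/k}/(CM)$. On each cube $Q$, the function $b$ is within $\tau$ of a Taylor polynomial $p_Q$ of degree less than $k$. So $b\circ c$ is within $\tau$ of
\[
\sum_Q\one_Q(c(x))\,p_Q(c(x)),
\]
whose terms are bounded and have bounded complexity. The cube containing $c(x)$ is determined by $O(1/\delta)$ conditions $c_i(x)<j\delta$, hence by the signs of $O(1/\delta)$ polynomials in $x\in\RR^d$ of bounded degree. By (S3), at most $C\delta^{-d}\le CM^d\tau^{-\vartheta}$ terms are nonzero. The exponent of $M$ is $d$, whatever the value of $D$.

\emph{Step 3.} Apply Step 1 $m$ times and then Step 2, all with a small exponent $\vartheta'$. At a stage where $n'$ atoms are present, treat each with tolerance $\tau/((m+1)n')$. By induction, the final number of terms is at most $CM^d(M/\tau)^{\vartheta''}$, where $\vartheta''=(1+\vartheta')^{m+1}-1$. Choose $\vartheta'$ so that $\vartheta''\le\min\{1,\vartheta\}$.
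\end{proof}

\subsection{Green operators on admissible domains}

\begin{definition}
The Lipschitz domain $\Omega$ is admissible if there are distinct $d$-dimensional faces $Q_1,\dots,Q_\nu$ of some cube $\II^\mu$ and a bi-Lipschitz map $F$ from $\bigcup_iQ_i$ onto $\overline\Omega$ with two properties. Each $F_i=F|_{Q_i}$ is $C^\infty$ up to the boundary, and $F^{-1}(\partial\Omega)$ is a union of faces of $\II^\mu$.
\end{definition}

A Lipschitz domain is admissible whenever its closure has a finite $C^\infty$ triangulation. To see this, realize the complex in the standard simplex of $\RR^\mu$, where $\mu$ is the number of vertices, and apply $\xi\mapsto\xi/|\xi|_\infty$. Each $d$-simplex becomes a union of $d+1$ faces of dimension $d$. The resulting map $F$ and its inverse are continuous and piecewise Lipschitz. They are Lipschitz because, on both sets, the path metric is equivalent to the Euclidean one. In particular all Lipschitz polytopes are admissible. So are all $C^\infty$ domains, by Whitehead's triangulation theorem \cite[Theorem 10.6]{Mun}.

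We identify each $Q_i$ with $\II^d$ through its free coordinates. Let $\cH=L_2(\II^d;\RR^{\nu(d+1)})$, with norm $\|\cdot\|$, and put
\[
Gv=\big(v\circ F_i,\ \nabla(v\circ F_i)\big)_{i=1}^\nu,\qquad v\in V .
\]
Then $\|Gv\|\asymp\|v\|_V$, so $\cG=G(V)$ is a closed subspace of $\cH$.

Let $A_0$ be a smooth function on $\RR^d$, with values in the square matrices of order $\nu(d+1)$, such that
\begin{equation}\label{background}
\sup|\partial^\beta A_0|\le C_{|\beta|}M^{|\beta|}\quad\text{for all }\beta,\qquad\langle A_0w,w\rangle\ge c_0\|w\|^2\quad\text{for }w\in\cG .
\end{equation}
The Green operator $P:\cH\to\cG$ is defined by $\langle A_0Pg,w\rangle=\langle g,w\rangle$ for all $w\in\cG$. It has norm at most $1/c_0$. We regularize it with the averages
\[
Sw(\xi)=\one_{[0,1-h]^d}(\xi)\,h^{-d}\int_{\xi+[0,h]^d}w,\qquad0<h<1/2 .
\]
Both $S$ and its adjoint $S^*$ are contractions on every $L_q$.

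\begin{theorem}\label{thm:green}
Let $\Omega$ be admissible and assume \eqref{background}. Then $K=SPS^*$ is an integral operator, and each entry of its kernel has the form $h^{-2d}k$ with $|k|\le C$. For every $\tau\in(0,1/2)$ there is a sum $\tilde k$ of at most $C(\log\tau^{-1})^{2d+1}$ $M$-atoms on $\II^{2d}$ such that
\[
|\tilde k|\le C,\qquad\|k-\tilde k\|_{L_1(\II^{2d})}\le C\tau .
\]
The constants and the format depend only on $\Omega$, $F$, $c_0$ and $(C_l)$.
\end{theorem}

\begin{proof}
Fix coordinate vectors $e,e'$ of $\RR^{\nu(d+1)}$. For $z=(\xi,\xi')\in\II^{2d}$ put
\[
E(z)=\big\langle P(e'\one_{[0,\xi']}),\,e\one_{[0,\xi]}\big\rangle,\qquad\text{so that }|E|\le1/c_0 .
\]
By inclusion and exclusion, the $(e,e')$ entry of the kernel is $h^{-2d}k$, where
\begin{equation}\label{kernel}
k(z)=\one_{[0,1-h]^{2d}}(z)\sum_{\iota\in\{0,1\}^{2d}}(-1)^{\iota_1+\dots+\iota_{2d}}E(z+h\iota).
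\end{equation}

For almost every $z$, the $2d$ coordinates of $z$ cut $\II$ into gaps of lengths $\delta_0(z),\dots,\delta_{2d}(z)>0$. Fix an ordering of the coordinates. For $t\in\RR^{2d+1}$, let $z(t)=(\xi(t),\xi'(t))$ be the point with this ordering and with gaps $\exp(t_l)/\sum_j\exp(t_j)$. We claim that
\begin{equation}\label{loggap}
|\partial_t^\beta E(z(t))|\le C'_{|\beta|}M^{|\beta|}\qquad\text{for all }t\in\RR^{2d+1}.
\end{equation}

Fix $t^0$. Let $\phi_t$ be the increasing homeomorphism of $\II$ that maps each gap of $z(t^0)$ affinely onto the corresponding gap of $z(t)$. Its slopes are
\[
\frac{\exp(t_l-t^0_l)}{\sum_j\delta_j(z(t^0))\exp(t_j-t^0_j)},\qquad l=0,\dots,2d .
\]
The numbers $\delta_j(z(t^0))$ sum to one. So for $|t-t^0|\le1$ the slopes are bounded below, and their $t$-derivatives of each order are bounded, uniformly in $t^0$. By integration, the $t$-derivatives of $\phi_t(x)$ are bounded too, uniformly in $x$.

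Let $\phi_t$ act on every coordinate. It then maps each face of $\II^\mu$ onto itself. Hence $F\circ\phi_t\circ F^{-1}$ is a bi-Lipschitz map of $\Omega$ onto itself, and composition with it maps $V$ onto $V$. Consequently
\[
T_tw=\Xi_t\,(w\circ\phi_t)
\]
maps $\cG$ onto $\cG$, where $\Xi_t(x)$ consists of $\nu$ diagonal blocks $\operatorname{diag}(1,\phi_t'(x_1),\dots,\phi_t'(x_d))$. With $\rho_t(x)=\prod_i\phi_t'(x_i)$, put
\[
A^t=\rho_t\,\Xi_t^{-1}(A_0\circ\phi_t)\,\Xi_t^{-1},\qquad
g_t=\rho_t\,\Xi_t^{-1}e\,\one_{[0,\xi(t^0)]},\qquad
\bar g_t=\rho_t\,\Xi_t^{-1}e'\,\one_{[0,\xi'(t^0)]}.
\]
A change of variables gives $\langle A_0w,w'\rangle=\langle A^tT_tw,T_tw'\rangle$ and $\langle e\one_{[0,\xi(t)]},w\rangle=\langle g_t,T_tw\rangle$, and likewise for $\bar g_t$. If $\Pi$ is the orthogonal projection onto $\cG$, it follows that
\[
E(z(t))=\big\langle(\Pi A^t|_{\cG})^{-1}\Pi\bar g_t,\ g_t\big\rangle .
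\]
The maps $t\mapsto A^t,g_t,\bar g_t$ are smooth with values in $L_\infty$, and their derivatives of order $l$ are $O(M^l)$. At $t=t^0$ we have $A^t=A_0$, so the inverse has norm at most $1/c_0$. Repeated use of $\partial(X^{-1})=-X^{-1}(\partial X)X^{-1}$ proves \eqref{loggap} at $t^0$.

Now consider the cells on which the ordering is fixed and $2^{-m_l-1}<\delta_l(z)\le2^{-m_l}$ for all $l$, with integers $0\le m_l\le\log_2\tau^{-1}$. There are at most $C(\log\tau^{-1})^{2d+1}$ cells. They are disjoint and cover $\II^{2d}$ up to a set of measure $C\tau$. For a given cell, put $c(z)=(2^{m_l}\delta_l(z))_l$ on the cell and $c(z)=0$ elsewhere. Let
\[
b(y)=\zeta(y)\,E(z(t)),\qquad t_l=\log(2^{-m_l}y_l),
\]
where $\zeta$ is a fixed smooth function, supported in $[1/4,2]^{2d+1}$ and equal to one on $[1/2,1]^{2d+1}$. By \eqref{loggap}, $b\circ c$ is an $M$-atom. It equals $E$ on the cell and zero elsewhere. Replacing $E$ in \eqref{kernel} by the sum of these atoms gives $\tilde k$.
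\end{proof}

\section{Approximation of solutions by deep ReLU neural networks}\label{sec:main}

\subsection{Upper evaluation}

Let $\Omega$ be admissible. In this subsection $u\in V$ is the weak solution of \eqref{pde}, and the data satisfy
\begin{equation}\label{data}
f,\ A_{ij}\in\cA^s(D),\qquad A(x)y\cdot y\ge|y|^2/D\quad(x\in\Omega,\ y\in\RR^d).
\end{equation}

Our network will output a piecewise linear function on a very fine mesh of width $\kappa$. Its nodal values will be computed from a short formula. To define them, note that $\varrho(x)=\dist(F^{-1}x,F^{-1}\partial\Omega)$ is Lipschitz on $\Omega$ and comparable to $\dist(x,\partial\Omega)$. Put
\[
\chi=\min\{1,\sigma(\varrho/(C_*\kappa)-1)\}\ \text{ in }\Omega,\qquad\chi=0\ \text{ elsewhere},
\]
with $C_*$ so large that $\chi=0$ within distance $3\sqrt d\,\kappa$ of $\partial\Omega$. Each $\chi\circ F_i$ is semialgebraic of bounded complexity. For $v\in V$ let
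\[
U_v(x)=\kappa^{-d}\int_{x+[0,\kappa]^d}\chi v,\qquad
\cR_\kappa v=\sum_{z\in\ZZ^d}U_v(\kappa z)\,\varphi(\cdot/\kappa-z).
\]
The value $U_v(\kappa z)$ is zero unless $\varphi(\cdot/\kappa-z)$ has compact support in $\Omega$.

The following weak regularity is all that we need to know about $u$. It is proved in the Appendix.

\begin{lemma}\label{lem:reg}
There is $\gamma\in(0,1]$, depending only on $\Omega$ and $D$, with the following properties.

{\rm(i)} Let $w=Gu$ and $v=g-Hw$, where the vector function $g$ and the matrix function $H$ are bounded in the H\"older space of exponent $1/D$ on $\II^d$. Then $\|w-Sw\|+\|v-S^*v\|\le Ch^\gamma$.

{\rm(ii)} The operators $\cR_\kappa$, $0<\kappa<1$, are uniformly bounded on $V$, and $\|u-\cR_\kappa u\|_V\le C\kappa^\gamma$.
\end{lemma}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\Omega$ be admissible, and let $s,\eta>0$ and $D\in\NN$. There is $C=C(\Omega,s,D,\eta)$ such that, for every $\eps\in(0,1/2)$, there is an architecture $\mathbb A_\eps$ with
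\[
L(\mathbb A_\eps)\le C,\qquad W(\mathbb A_\eps)\le C\eps^{-1/s-\eta}
\]
and with the following property. For all data satisfying \eqref{data}, some network $\Phi$ of this architecture has an output whose restriction to $\Omega$ lies in $V$ and satisfies
\[
\|u-\cN(\Phi,\cdot)\|_V\le\eps .
\]
The weights of $\Phi$ are dyadic rationals with at most $C\log\eps^{-1}$ bits.
\end{theorem}

\begin{proof}
It suffices to obtain the error $C\eps$. Put $\theta=\eta/7$ and $1/s'=1/s+\theta$, and fix an integer $J\ge(d+1)D/\theta$. Let $\kappa$ be the largest power of two not exceeding $\eps^{1/\gamma}$, and let $h=(\eps\kappa^{d+1})^2$. Then $h^\gamma\le\kappa^\gamma\le\eps$.

\emph{Step 1: a Neumann series of bounded length.} The element $w=Gu$ satisfies $\langle\hat Aw,w'\rangle=\langle g,w'\rangle$ for all $w'\in\cG$. Here $\hat A$ is block diagonal, and the $i$th blocks of $\hat A$ and $g$ are
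\[
|\det F_i'|\begin{pmatrix}0&0\\0&(F_i')^{-1}(A\circ F_i)(F_i')^{-\top}\end{pmatrix},
\qquad
|\det F_i'|\begin{pmatrix}f\circ F_i\\0\end{pmatrix}.
\]
For some $c_0>0$ we have $\langle\hat Aw',w'\rangle\ge2c_0\|w'\|^2$ on $\cG$. Both $\hat A$ and $g$ are bounded in the H\"older space of exponent $1/D$.

Extend $\hat A$ to $\RR^d$ by the nearest point projection onto $\II^d$, and let $A_0$ be its mollification at scale $1/M$. Then $H=\hat A-A_0$ is bounded in the same H\"older space, and $\|H\|_\infty\le CM^{-1/D}$. Choose $M=C\eps^{-D/J}$ so that $\|H\|_\infty\le\frac12c_0\eps^{1/J}$. Then \eqref{background} holds, and with $K=SPS^*$ we have
\begin{equation}\label{small}
\|HK\|\le\tfrac12\eps^{1/J},\qquad M^{d+1}\le C\eps^{-\theta}.
\end{equation}

Put $v=g-Hw$, so that $w=Pv$. By Lemma \ref{lem:reg}(i), $w-Kv=(w-Sw)+SP(v-S^*v)$ has norm at most $C\eps$. Since $(I+HK)v=g+H(Kv-w)$, it follows from \eqref{small} that
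\begin{equation}\label{neumann}
\Big\|v-\sum_{j<J}(-HK)^jg\Big\|\le C\eps .
\end{equation}

\emph{Step 2: expansion of the data.} By Lemma \ref{lem:class}(ii), the entries of $\hat A$ and $g$ lie in some $\cA^{s'}(D')$. Take differences of consecutive approximants with $2^\ell$ terms, and include $-A_0$ in the term with $\ell=0$. This gives
\[
H=\sum_{\ell\ge0}H_\ell,\qquad g=\sum_{\ell\ge0}g_\ell,\qquad\|H_\ell\|_\infty+\|g_\ell\|_\infty\le C2^{-s'\ell}.
\]
Each entry of $H_\ell$ and $g_\ell$ is $2^{D'\ell}$ times a sum of at most $2^{\ell+2}$ $M$-atoms of a fixed format. Let $\ell_*$ be the least integer with $2^{\ell_*}\ge\eps^{-1/s'-\theta}$, and put
\[
v_*=\sum_{j<J}(-1)^j\sum_{\ell_0+\dots+\ell_j\le\ell_*}H_{\ell_j}K\cdots H_{\ell_1}Kg_{\ell_0},
\qquad u_*=G^{-1}PS^*v_*\in V .
\]
The terms omitted from the sum in \eqref{neumann} have total norm at most $C\sum_{\ell>\ell_*}\ell^J2^{-s'\ell}\le C\eps$. So $\|v-v_*\|\le C\eps$. Since $G(u-u_*)=P(v-S^*v)+PS^*(v-v_*)$, we get $\|u-u_*\|_V\le C\eps$. Lemma \ref{lem:reg}(ii) now gives
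\begin{equation}\label{interp}
\|u-\cR_\kappa u_*\|_V\le C\eps .
\end{equation}

\emph{Step 3: the nodal values as integrals.} Write $U=U_{u_*}$. For $x\in\II^d$ we have $\kappa^dU(x)=\langle Gu_*,\psi_x\rangle$, where the $i$th block of $\psi_x(\xi)$ is
\[
\Big(|\det F_i'(\xi)|\;\chi(F_i(\xi))\;\one_{[0,\kappa]^d}(F_i(\xi)-x),\ 0,\dots,0\Big).
\]
This pairing involves only the functions $u_*\circ F_i$, which are bounded in $H^1(\II^d)$. For such functions, $I-S$ gives an $L_1$ error of at most $Ch$ on $[0,1-h]^d$ and at most $Ch^{1/2}$ on the rest of the cube. Since $\psi_x$ is bounded and $SGu_*=Kv_*$,
\begin{equation}\label{nodal}
|\kappa^dU(x)-\langle Kv_*,\psi_x\rangle|\le Ch^{1/2}=C\eps\kappa^{d+1}.
\end{equation}

Expand all matrix products and all sums of atoms in $\langle Kv_*,\psi_x\rangle$. The result is a linear combination of at most $C\ell_*^J2^{\ell_*}\le C\eps^{-1/s-3\theta}$ integrals
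\begin{equation}\label{iterated}
I(x)=\int\psi(x,y_{j+1})\prod_{i=0}^jk_i(y_{i+1},y_i)\,a_i(y_i)\dd y_0\cdots\dd y_{j+1},\qquad j<J,
\end{equation}
with coefficients bounded by $2^{D'\ell_*}h^{-2dJ}$. Here $\psi$ is a component of $\psi_x$, the $k_i$ are as in Theorem \ref{thm:green}, and the $a_i$ are $M$-atoms. All these factors are bounded.

\emph{Step 4: approximation of the integrals.} Let $\tau\in(0,1/2)$ and $\vartheta\in(0,1/2]$. Replace each $k_i$ by the function $\tilde k_i$ of Theorem \ref{thm:green}. In the indicator that occurs in $\psi$, replace the chart by its approximant from (T). For each $x$, this changes $\psi(x,\cdot)$ on a set of measure at most $C\tau$. It turns $\psi$ into a bounded function that is a sum of at most $C\tau^{-\vartheta}$ atoms.

Thus $I$ is uniformly within $C\tau$ of a sum of at most $C\tau^{-2\vartheta}$ integrals of $M$-atoms of a fixed format. Apply Theorem \ref{thm:int} to each of them, with tolerance $\tau^2$ and exponent $\vartheta/2$. We find that $I$ is uniformly within $C\tau$ of a sum of at most $CM^{d+1}\tau^{-3\vartheta}$ bounded functions of bounded complexity.

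The number of integrals \eqref{iterated}, their coefficients and $\kappa^{-1}$ are bounded by powers of $\eps^{-1}$ whose exponents do not involve $\vartheta$. We may therefore first fix $C_1\ge1$ such that $\tau=\eps^{C_1}$ makes the total error at most $C\eps\kappa^{d+1}$, and then take $\vartheta=\min\{1/2,\theta/(3C_1)\}$. By \eqref{small} and \eqref{nodal}, we obtain functions $p_1,\dots,p_n$ of bounded complexity such that
\[
\sup_{\II^d}\Big|U-\sum_{j=1}^np_j\Big|\le C_2\eps\kappa,\qquad|p_j|\le\eps^{-C},\qquad n\le C\eps^{-1/s-5\theta}.
\]
By adding zero terms we make $n$ independent of the data.

\emph{Step 5: the network.} Let $\lambda$ be the power of two with $C_2\eps\kappa\le n\lambda<2C_2\eps\kappa$. Apply Lemma \ref{lem:net} to the functions $p_j(\kappa\,\cdot)/\lambda$, with $N=1/\kappa$, $R=\lceil\eps^{-\theta}\rceil$ and a bounded $m$. At every node $|\lambda Y(z)-U(\kappa z)|\le2n\lambda$. Hence
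\[
|\lambda Z(z)-U(\kappa z)|\le4n\lambda\le C\eps\kappa,\qquad\text{and}\quad Z(z)=0\ \text{ whenever }U(\kappa z)=0 .
\]
After scaling the input and the output, the network computes $\sum_z\lambda Z(z)\varphi(\cdot/\kappa-z)$ on $\II^d$. This function lies in $V$, and its gradient differs from that of $\cR_\kappa u_*$ by at most $C\eps$. Together with \eqref{interp}, this proves the error bound. The size is at most $CnR^2\le C\eps^{-1/s-7\theta}$. The remaining assertions are part of Lemma \ref{lem:net}.
\end{proof}

Fix $\Lambda\ge2$. Let $\cU^\alpha(\Omega)$ be the set of solutions of \eqref{pde} whose data satisfy
\[
\|f\|_{H^\alpha_\infty}\le\Lambda,\qquad\|A_{ij}\|_{H^\alpha_\infty}\le\Lambda,\qquad A(x)y\cdot y\ge|y|^2/\Lambda .
\]
Lemma \ref{lem:class}(i) and Theorem \ref{thm:main} give the following result.

\begin{corollary}\label{cor:mixed}
Let $\Omega$ be admissible and $\alpha,\eta>0$. For $\eps\in(0,1/2)$, every $u\in\cU^\alpha(\Omega)$ is approximated in $V$ with accuracy $\eps$ by a network of depth at most $C$ and size at most $C\eps^{-1/\alpha-\eta}$. The architecture does not depend on $u$, and the weights have at most $C\log\eps^{-1}$ bits.
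\end{corollary}

\begin{remark}
Barron functions, defined by $\int(1+|\omega|)|\hat a(\omega)|\dd\omega<\infty$, are Lipschitz. They are approximated uniformly on $\II^d$ with error $O(n^{-1/2})$ by combinations of $n$ indicators of half-spaces with bounded coefficients \cite{Bar}. Hence for Barron data $A,f$ on any admissible domain, size $O(\eps^{-2-\eta})$ and bounded depth suffice.
\end{remark}

\begin{remark}\label{rem:cube}
Let $\Omega=(0,1)^d$, $d\ge3$, $A=I$ and $f=1$. Comparison with the ball of radius $t\le1/2$ centred at $(t,\dots,t)$ gives $u(t,\dots,t)\ge t^2/(2d)$. Suppose that $u\in H^\beta_\infty$, with $r=2$. Since $u$ vanishes on the boundary, its Faber series \cite[Section 3]{DN} gives
\[
|u(x)|\le C\prod_i\sum_{k\ge0}2^{-\beta k}\min\{1,2^{k+1}x_i\}\le C\prod_ix_i^{\beta'}\qquad\text{for }0<\beta'<\min\{\beta,1\}.
\]
Therefore $\beta\le2/d$. A corresponding failure in mixed Sobolev spaces was shown in \cite{DS}. So the regularity asserted in \cite[Remark 4.5]{DN} does not hold, although the theorems of \cite{DN} are not affected. For the data considered in that remark, Corollary \ref{cor:mixed} gives size $O(\eps^{-1/2-\eta})$, in place of the order $\eps^{-2}\log\eps^{-1}$ stated there.
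\end{remark}

\subsection{Lower evaluation}

We first show that the exponent in Corollary \ref{cor:mixed} cannot be lowered. The counting method comes from \cite{Ya17,GKP,DN,Sie}. We use the bound $CLW\log W$ for the VC-dimension of the thresholded outputs of an architecture of size $W$ and depth $L$ \cite{BHLM}.

\begin{theorem}\label{thm:lower}
Let $W,L\ge2$. Suppose that for every $u\in\cU^\alpha(\Omega)$ there is a network $\Phi$ of size at most $W$ and depth at most $L$, with arbitrary architecture and real weights, such that $\|\nabla(u-\cN(\Phi,\cdot))\|_{L_2(\Omega)}\le\eps$. Then
\[
LW\log W\ge c\,\eps^{-1/\alpha}.
\]
This holds even if only scalar coefficients $A=aI$ are admitted.
\end{theorem}

\begin{proof}
Write $x=(x_1,x')$. Choose a closed cube $[t_0,t_0+\ell]\times Q\subset\Omega$ and a function $u_0\in C_c^\infty(\Omega)$ equal to $x_1$ on it. Choose a smooth $\zeta$, compactly supported inside $Q$ and equal to one on a smaller cube $Q'$, and $\psi\in C_c^\infty(0,\ell)$ with $\psi(\ell/2)=1$. Let $t_j=t_0+j\ell/N$. For $y\in\{\pm1\}^N$ put
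\[
v_y(x)=c_1N^{-\alpha-1}\zeta(x')\sum_{j=0}^{N-1}y_j\psi(N(x_1-t_j)),\qquad a_y=\frac1{1+\partial_1v_y}.
\]
Then $a_y\nabla(u_0+v_y)=\nabla u_0+(0,a_y\nabla_{x'}v_y)$. So $u_0+v_y$ solves \eqref{pde} with coefficient $a_y$ and right-hand side
\[
f_y=-\Delta u_0-\dv_{x'}(a_y\nabla_{x'}v_y).
\]
For small $c_1$, the derivatives $\partial^\beta$ of $a_y-1$ and of $f_y+\Delta u_0$ are bounded by $C_\beta c_1N^{\beta_1-\alpha}$. Since $N^{-\alpha}\min\{1,Nh\}^r\le h^\alpha$, both functions have $H^\alpha_\infty$ norm at most $Cc_1$. Thus $u_y=c_2(u_0+v_y)\in\cU^\alpha(\Omega)$ for constants $c_1,c_2$ independent of $N$ and $y$.

Let $\Phi_y$ approximate $u_y$. By Fubini's theorem there is $x'\in Q'$, depending on $y$, such that the error on the segment $[t_0,t_N]\times\{x'\}$ has total variation at most $C\eps$. For a function $p$ on this segment put
\[
\delta p(t)=2p(t+\ell/(2N))-p(t)-p(t+\ell/N).
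\]
Then $\delta u_y(t_j)=2c_1c_2N^{-\alpha-1}y_j$ and $\sum_j|\delta(u_y-\cN(\Phi_y,\cdot))(t_j)|\le C\eps$. Take $N=\lfloor c_3\eps^{-1/\alpha}\rfloor$ with a small $c_3$. We may assume $N\ge1$. The sign of $\delta\cN(\Phi_y,\cdot)(t_j)$ then equals $y_j$ for all but at most $N/4$ indices $j$. A Hamming ball of radius $N/4$ has at most $2^Ne^{-N/8}$ elements. So the functions $\delta\cN(\Phi_y,\cdot)$, thresholded at zero, give at least $e^{N/8}$ patterns on $t_0,\dots,t_{N-1}$.

These functions are outputs of networks of size at most $CW$ and depth at most $L$. After unused nodes are deleted, the networks belong to at most $W^{CW}$ architectures. Each has VC-dimension at most $m=\lceil CLW\log W\rceil$. If $m\le N$, Sauer's lemma gives $e^{N/8}\le e^{Cm}(eN/m)^m$. In either case $m\ge cN$.
\end{proof}

We next turn to sparse grids. Fix $k\in\NN$. Let $\mathcal B_n$ be the set of sums of $n$ functions $p\one_B$, where $B$ is an arbitrary box with edges parallel to the axes and $p$ is a polynomial of degree less than $k$ in each variable. Any partial derivative of a sum of $n$ tensor product Faber functions, B-splines or spline wavelets of fixed order lies in $\mathcal B_{Cn}$.

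\begin{theorem}\label{thm:grids}
Suppose that $\partial\Omega$ is smooth near a point at which no coordinate of the normal vanishes. This holds for every smooth domain and for the standard simplex. Let $u_f$ solve \eqref{pde} with $A=I$. Then for all $n\in\NN$,
\[
\sup_{\|f\|_{H^\alpha_\infty}\le1}\ \inf_{v\in\mathcal B_n}\|\partial_2u_f-v\|_{L_2(\Omega)}\ge c\,n^{-(\alpha+3/2)/(d-1)}.
\]
\end{theorem}

\begin{proof}
On a smooth domain, a maximum point of $x_1+\dots+x_d$ has the required property. We may use complex functions, since passing to real and imaginary parts only doubles $n$.

For $\lambda\ge1$, let $\rho_\lambda$ be harmonic in $\Omega$ with boundary values $e^{\mathrm i\lambda x_1}$. Then $|\rho_\lambda|\le1$. The function $u=\lambda^{-\alpha-2}(e^{\mathrm i\lambda x_1}-\rho_\lambda)$ is the solution for $f=\lambda^{-\alpha}e^{\mathrm i\lambda x_1}$, and $\|f\|_{H^\alpha_\infty}\le2^r$.

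Let $\Gamma$ be a compact smooth piece of the boundary, of positive area, on which no coordinate of the inner unit normal $\omega=\omega(z)$ vanishes. Let $\tau\ne0$ be the tangential part of the first coordinate vector, and put $\zeta=\mathrm i\tau-|\tau|\omega$. Consider the rescaled functions
\[
y\mapsto e^{-\mathrm i\lambda z_1}\rho_\lambda(z+y/\lambda),\qquad z\in\Gamma .
\]
They are harmonic, bounded by one, and have boundary values $e^{\mathrm iy_1}$. Exterior ball barriers make them equicontinuous up to the boundary on bounded sets. As $\lambda\to\infty$ and $z$ converges in $\Gamma$, every subsequential limit is a bounded harmonic function on $\{y\cdot\omega>0\}$ with these boundary values. The only such function is $e^{\zeta\cdot y}$. By compactness of $\Gamma$, the difference from $e^{\zeta\cdot y}$ tends to zero uniformly in $z$, with all derivatives, on bounded subsets of $\{y\cdot\omega\ge1\}$.

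Let $\mathcal D$ be the product of the $k$th differences with step $1/\lambda$ in all $d$ variables. With $T=(k+2)\sqrt d$, put
\[
Q_z=z+\lambda^{-1}(T\omega+[0,k+1]^d),\qquad Q_z'=z+\lambda^{-1}(T\omega+[0,1]^d).
\]
Every $\zeta_j$ has nonzero real part, so $\zeta_2\prod_j(e^{\zeta_j}-1)^k\ne0$. Hence, for large $\lambda$ and all $z\in\Gamma$, we have $Q_z\subset\Omega$ and
\[
|\mathcal D\partial_2u|\ge c\lambda^{-\alpha-1}\quad\text{on }Q_z' .
\]

On the other hand, $\mathcal D(p\one_B)=0$ on $Q'_z$ unless $Q_z$ contains a vertex of $B$. Indeed, for a monomial $p$ this difference is a product of univariate differences. Each of them vanishes unless its stencil spans an endpoint of the corresponding edge of $B$.

There are at least $c_4\lambda^{d-1}$ disjoint cubes $Q_z$. Take $\lambda=Cn^{1/(d-1)}$ with $C$ large, so that $c_4\lambda^{d-1}\ge2^{d+1}n$. For $v\in\mathcal B_n$, at least half of these cubes contain no vertex of any box of $v$. On each such cube, $\|\partial_2u-v\|^2_{L_2(Q_z)}\ge c\lambda^{-2\alpha-2-d}$. Summing gives $\|\partial_2u-v\|^2_{L_2(\Omega)}\ge c\lambda^{-2\alpha-3}$, which is the assertion.
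\end{proof}

\section{Concluding remarks}\label{sec:end}

For elliptic problems with data of mixed smoothness $\alpha$, the optimal exponent of $\eps^{-1}$ in the size of ReLU networks of bounded depth is $1/\alpha$. This holds in every dimension and on every admissible domain. On smooth domains the exponent for Cartesian sparse grids grows at least linearly with $d$. Thus the solution can lose both the smoothness of the data and their sparsity in tensor product splines, while it keeps their rate of approximation by networks.

Three limits of these results should be noted. They concern the existence of networks, not their training. The constants and the depth in our construction grow with $d$ and $1/\eta$, and we do not know whether $\eps^{-\eta}$ can be replaced by a power of $\log\eps^{-1}$ when the depth is allowed to grow. Finally, Theorem \ref{thm:grids} concerns grids in the coordinates in which the data have mixed smoothness, and it makes no assertion about mapped grids.

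\appendix
\section{Appendix: Proof of Lemma \ref{lem:reg}}

Write $\dist(x)=\dist(x,\RR^d\setminus\Omega)$. We use Meyers' estimate \cite{Mey}, which holds on Lipschitz domains \cite{Groger}. It gives $q>2$, depending only on $\Omega$ and the ellipticity bounds, such that $u\in W^{1,q}_0(\Omega)$ and $\|\nabla u\|_{L_q}\le C\|f\|_{L_\infty}$. We also use Hardy's inequality $\|v/\dist\|_{L_p(\Omega)}\le C\|\nabla v\|_{L_p}$ for $v\in W^{1,p}_0(\Omega)$, with $p=2$ and $p=q$. Put
\[
\gamma=\min\Big\{\frac1D,\ \frac14-\frac1{2q}\Big\}.
\]

We first show that
\begin{equation}\label{shift}
\|\nabla u(\cdot+y)-\nabla u\|_{L_2(\RR^d)}\le C|y|^\gamma .
\end{equation}
We may assume $0<|y|<1/4$. Let $\delta=|y|^{1/2}$, $\zeta=\min\{1,\sigma(\dist/\delta-1)\}$ and $u_y=u(\cdot+y)-u$. Both $\psi=\zeta^2u_y$ and $\psi(\cdot-y)$ belong to $V$. Testing \eqref{pde} with them and subtracting gives
\[
\int A\nabla u_y\cdot\nabla\psi=\int(f(\cdot+y)-f)\psi-\int(A(\cdot+y)-A)\nabla u(\cdot+y)\cdot\nabla\psi .
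\]
Ellipticity, H\"older continuity of the data and $\|u_y\|_{L_2}\le C|y|$ imply
\[
\|\zeta\nabla u_y\|_{L_2}\le C\big(|y|^{1/D}+\delta^{-1}\|u_y\|_{L_2}\big)\le C|y|^\gamma .
\]
The function $(1-\zeta)\nabla u_y$ is supported in a set of measure at most $C\delta$. By H\"older's inequality its $L_2$ norm is at most $C\delta^{1/2-1/q}$. This proves \eqref{shift}.

(i) Since the $F_i$ are bi-Lipschitz, \eqref{shift} and $\|u_y\|_{L_2}\le C|y|$ show that $p=u\circ F_i$ and $p=(\nabla u)\circ F_i$ satisfy
\[
\|p\|_{L_q}\le C,\qquad h^{-d}\iint_{\xi,\xi'\in\II^d,\ |\xi-\xi'|_\infty\le h}|p(\xi)-p(\xi')|^2\dd\xi\dd\xi'\le Ch^{2\gamma}.
\]
These bounds are preserved by sums, and by adding or multiplying by H\"older functions of exponent $1/D$. So they hold for $w$ and $v$. On $[h,1-h]^d$, the values $Sp(\xi)$ and $S^*p(\xi)$ are the averages of $p$ over $\xi\pm[0,h]^d$, and the second bound gives an $L_2$ error of at most $Ch^\gamma$. The rest of the cube has measure at most $2dh$. There the first bound gives an error of at most $Ch^{1/2-1/q}$.

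(ii) Write $\cR_\kappa v=\cR^0(\chi v)$, where $\cR^0$ is defined without the cutoff. Each simplex of the mesh has an edge parallel to each axis. On that simplex, $\partial_i\cR^0v$ is the difference quotient along the $i$th such edge. It is therefore an average of $\partial_iv$ against a probability density that is bounded by $\kappa^{-d}$ and supported within distance $C\kappa$. Hence
\[
\|\nabla(\cR^0v-v)\|_{L_2(\RR^d)}\le C\sup_{|y|\le C\kappa}\|\nabla v(\cdot+y)-\nabla v\|_{L_2(\RR^d)} .
\]
In particular $\cR^0$ is bounded in the energy seminorm, and \eqref{shift} gives $\|\nabla(\cR^0u-u)\|_{L_2}\le C\kappa^\gamma$.

Finally, $|\nabla((1-\chi)v)|\le|\nabla v|+C|v|/\dist$ in $\Omega$, and the left side is supported in a set of measure at most $C\kappa$. Hardy's inequality gives $\|(1-\chi)v\|_V\le C\|v\|_V$ and $\|(1-\chi)u\|_V\le C\kappa^{1/2-1/q}$. Both assertions follow. \qed

\end{document}
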